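# Shallow Separators Characterize Online Learning with an Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the small separator theorem of Syrgkanis, Krishnamurthy and Schapire. That theorem says that an optimization oracle suffices for efficient online learning when a few known contexts tell all policies apart. We ask which other sets of known contexts would do, and find that the answer is governed by rounds of adaptivity. Let $\Delta$ be the least $r$ such that $r$ adaptive rounds of $2^r$ contexts each identify an unknown policy. For every finite policy class, the cost $C$ of reaching average regret $1/4$ on arbitrary new contexts satisfies $2^{\Omega(\sqrt\Delta)}\le C\le 2^{O(\Delta^2)}$. In one direction, $r$ rounds of $s$ contexts give regret $(rs)^{O(r)}\sqrt{T\log (NT)}$ against $N$ policies, with $O(rs)$ expected oracle calls per step. In the other, any learner of cost $C$ yields a separator with $O(\log C)$ rounds and quasi-polynomially many contexts per round. For fully sequential separators we find the exact worst-case exponent, $C=2^{(\sqrt2+o(1))\sqrt{\log_2N}}$, and the exact trade-off between horizon and oracle cost.

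## 1 Introduction

We study adversarial contextual learning with a policy class that is too large to enumerate and is accessed through an optimization oracle. The oracle alone is not enough: Hazan and Koren (2016) showed that competing with $N$ policies can take time $\tilde\Omega(\sqrt N)$. Syrgkanis, Krishnamurthy and Schapire (2016) identified a condition that removes this obstacle. Suppose the learner knows a small *separator*, a set of contexts on which no two policies act identically. Random fake losses on the separator then stabilize the leader, whatever the policies do on the contexts that actually arrive. They proposed the size of the smallest separator as a complexity measure.

In this paper we ask whether such a condition is necessary. Fix a possibly huge set of contexts on which the policies are known and from which the learner may build fake samples. If some algorithm, of any form, learns efficiently from these, must they contain a small separator?

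They need not, but they must contain a *shallow* one: a procedure that identifies a policy in a few rounds, choosing each batch of contexts from the answers to earlier batches. Shallow separators are also sufficient, and the two directions match up to quasi-polynomial factors for every class.

**Overview of results.** Section 2 sets up the model and states the characterization.

In Section 3 we give a Follow-the-Perturbed-Leader algorithm for separators with $r$ rounds of $s$ contexts. Its cost is polynomial for every constant $r$. Already for $r=2$, it covers classes whose ordinary separators have at least $\sqrt N$ contexts.

In Section 4 we prove the converse. A learner that succeeds in $T$ steps with oracle cost $Q$ yields a separator with $\lceil\log_2T\rceil+1$ rounds of $(T+Q)^{O(\log T)}$ contexts. We also show that each round can multiply the cost of learning by a polynomial factor.

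Section 5 treats separators that query one context at a time. Write $N=2^n$, and allow $2^{a\sqrt n}$ steps with average oracle cost $2^{b\sqrt n}$ per step. Vanishing average regret is achievable when $a^2/2+ab>1$, and is impossible in the worst case when $a^2/2+ab<1$.

**Other related work.** Separators go back to the universal identification sequences of Goldman, Kearns and Schapire (1993). Dudík et al. (2020), Wang et al. (2022) and Block and Shetty (2025) generalized the condition and improved the regret of the perturbed leader of Kalai and Vempala (2005). The last of these papers obtains a leading term $\tilde O(\sqrt{sT\log N})$ from a separator of size $s$. All three give sufficient conditions, and all fix the contexts that carry the noise before learning begins. Separators with several rounds are parallel membership-query algorithms, in the sense of exact learning (Angluin, 1988; Bshouty, 1997).

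Oracle lower bounds for particular hard instances appear in Hazan and Koren (2016), Haghtalab et al. (2022) and Attias, Hanneke and Ramaswami (2026). The closest in method is Wu (2026), who treats the transductive setting. He hides one class behind another recursively and compares the learner with a reference execution, as our Lemma 9 does. Hiding a large subtree among small ones is also the idea behind Stockmeyer's (1985) bound for estimating the size of a tree. Our converse must in addition find such a structure inside an arbitrary class.

Tree search with Gumbel noise was used for sampling by Maddison, Tarlow and Minka (2014) and by Kool, van Hoof and Welling (2019). Noise with one scale per level of a tree is familiar from Derrida's (1985) generalized random energy model.

## 2 Online Learning with Oracles and Tests

Let $\Pi$ be a set of $N\ge2$ policies with actions in $\{0,1\}$. The learner knows their actions on a set $X$ of contexts, which we call *tests*. Any two policies differ on some test, but $X$ may be enormous.

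An *instance* specifies new contexts $x_0,\dots,x_{T-1}$, an arbitrary action for every policy on each of them, losses $f_t:\{0,1\}\to[0,1]$, and an order on $\Pi$ for breaking ties. The learner is not told the instance. At step $t$ it sees $x_t$, picks an action $a_t$, and then sees $f_t$. We write $L_t(\pi)=\sum_{t'<t}f_{t'}(\pi(x_{t'}))$ and
$$\mathrm{Regret}=\mathbb E\Big[\sum_{t<T}f_t(a_t)-\min_{\pi\in\Pi}L_T(\pi)\Big].$$
Guarantees must hold on every instance, as they do in the small separator theorem.

**Definition 1 (Optimization oracle).** A call puts real weights $w_x$ on the contexts seen so far and on $c$ tests, the *fake samples*. It returns the first policy minimizing $\sum_xw_x\pi(x)$, together with that policy's actions on the contexts seen so far. The call costs $1+c$.

Up to an additive constant, $L_t$ is such a weighted sum. In lower bounds we also let the learner use the *identity tests* $\pi\mapsto\mathbf 1\{\pi=\pi_0\}$, so that it can evaluate any policy it names. We write $X^+$ for $X$ together with these.

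**Definition 2 (Cost of learning).** $C(\Pi,X)$ is the infimum of $T+Q$ over learners that, on every instance of length $T$, have regret at most $T/4$ and expected total oracle cost at most $Q$.

**Definition 3 (Separator depth).** An *$(r,s)$-separator* is a decision tree of depth at most $r$ that queries at most $s$ tests at each node and sends distinct policies to distinct leaves. The *separator depth* $\Delta(\Pi,X)$ is the least $r$ for which an $(r,2^r)$-separator exists.

An ordinary separator of size $s$ is a $(1,s)$-separator. Our main result is:

**Theorem 1.** *There are absolute constants $c,c'>0$ such that for all $\Pi$ and $X$,*
$$c\sqrt{\Delta(\Pi,X)}\;\le\;\log_2C(\Pi,X)\;\le\;c'\,\Delta(\Pi,X)^2 .$$
*The exponent $2$ cannot be lowered.*

Thus learning has cost quasi-polynomial in $\log N$ if and only if $\Delta\le(\log\log N)^{O(1)}$. The theorem is derived at the end of Section 4.

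We identify a node $v$ of a tree with the set of policies below it, discard empty nodes, and put $L_t(v)=\min_{\pi\in v}L_t(\pi)$. Leaves have height $0$. Large weights on the tests along a path of a separator restrict the oracle to a node, so one call computes $L_t(v)$.

Both of our algorithms rest on the following form of the Hedge bound (see Appendix A).

**Lemma 2.** *Let $\xi$ be a random function on $\Pi$, and let $G_\pi$ be standard Gumbel variables, independent of each other and of $\xi$. Playing $\arg\max_\pi\{-L_t(\pi)+\xi(\pi)+\sigma G_\pi\}$ gives*
$$\mathrm{Regret}\le \frac{T}{8\sigma}+\sigma\ln N+\mathbb E[\max\xi-\min\xi].$$
*If the noise is redrawn at each step, this also holds against adaptive adversaries.*

The Gumbel terms provide stability, but there are $N$ of them. We use $\xi$ to spread the policies out, so that only a few Gumbel terms need to be drawn.

## 3 Learning with a Separator of Several Rounds

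Pad the separator so that all leaves have depth $r$ and each internal node has exactly $s$ tests. For a child $c$ of a node $u$, let $b(c)\in\{0,1\}^s$ be its answers to the tests at $u$. Put
$$\Lambda=\ln(2NT),\qquad W_j=2\sigma\Lambda(1+2rs^2)^j,\qquad R_j=2rsW_j .$$

> **Algorithm 1 (Perturbed leader by pruned descent).** At each step $t$, with fresh noise:
> 1. Visit the root.
> 2. At each visited node $u$ of height $j+1$, draw $U_u$ uniformly from $[0,R_j]^s$. Visit every child $c$ whose value $-L_t(c)+\langle U_u,b(c)\rangle$ is within $W_j$ of the best value among the children of $u$.
> 3. For each visited leaf $\pi$, let $\xi(\pi)$ be the sum of the terms $\langle U_u,b(c)\rangle$ along its path. Play the visited leaf that maximizes $-L_t(\pi)+\xi(\pi)+\sigma G_\pi$.

**Theorem 3.** *Given an $(r,s)$-separator, Algorithm 1 with a suitable $\sigma$ achieves, against adaptive adversaries,*
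$$\mathrm{Regret}\le(1+2rs^2)^{r/2}\sqrt{T\ln(2NT)}+1 .$$
*Each step makes $O(rs)$ oracle calls in expectation, each with at most $rs$ fake samples.*

The noise at each level dominates all the noise below it. As a result, a visited node has at most $e^{1/r}$ visited children on average. See Appendix B for the proof.

**Example 1 (Prefix classes).** Let $\Pi_{r,s}$ consist of the strings of $r$ blocks of $s$ bits. There is a test $(u,i)$ for each string $u$ of fewer than $r$ blocks and each $i\le s$. On this test, a policy with prefix $u$ plays bit $i$ of its next block, and all other policies play $0$. Reading one block per round gives an $(r,s)$-separator.

Say that a test *splits* a set of policies if it is not constant on that set. Among the prefix sets of any given length, each test in $X^+$ splits at most one. So if a prefix set is still unsplit, a further round of fewer than $2^s$ tests leaves one of its $2^s$ extensions unsplit. With batches of that size, $r$ rounds are therefore necessary.

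In particular, every ordinary separator of $\Pi_{2,s}$ has at least $2^s=\sqrt N$ contexts, while Algorithm 1 learns this class at cost polynomial in $\log N$. ∎

## 4 From Learners to Separators

**Theorem 4.** *Suppose a learner has regret at most $T/4$ and expected oracle cost at most $Q$ on every instance of length $T$. Then $X$ contains a separator with $\lceil\log_2T\rceil+1$ rounds of $(T+Q)^{O(\log T)}$ tests.*

The proof, in Appendix C, has two parts. First, if no separator with $k$ rounds exists, the minimax theorem produces a random tree of policies of height $k$. A test is unlikely to split a subtree of this tree until the oracle has returned a policy from that subtree.

Second, any such tree forces about $2^k/2$ mistakes. During the first half of the game, all subtrees of the root but one lose their correct policies recursively, while one secret subtree stays entirely correct. Until a test splits it, the secret subtree looks no better to the oracle than the others. The second half of the game is played inside it.

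The number of rounds in Theorem 4 is nearly optimal. The class $\Pi_{r,r^3}$ has $C=2^{O(r\log r)}$ by Theorem 3. By Example 1, it needs $r=\Omega(\log C/\log\log C)$ rounds even with $C^{O(\log C)}$ tests per round.

The same adversary shows that the exponential dependence on $r$ in Theorem 3 is unavoidable.

**Theorem 5.** *For $r,s\ge2$ and $p=\lceil\log_2(100rs^r)\rceil$, the class $\Pi_{r,s}$ has $C\ge(s/p)^{r-1}$.*

*Proof of Theorem 1.* Theorem 4 gives $\Delta=O(\log^2C)$. Conversely, let $r=\Delta$ and $s=2^r$, so that $N\le2^{rs}$. By Theorem 3, a horizon $T=2^{O(r^2)}$ gives regret at most $T/4$, at expected cost $O(r^2s^2)$ per step. Finally, $\Pi_{r,2^r}$ has $\Delta\le r$, and Theorem 5 gives $\log_2C\ge(1-o(1))r^2$. ∎

## 5 Fully Sequential Separators

Theorem 3 says nothing useful about binary search, which takes $\log_2N$ rounds of one test. In this regime we determine the exponents exactly.

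**Theorem 6.** *Fix $a,b>0$. Let $N=2^n$, $T=\lceil2^{a\sqrt n}\rceil$ and $Q=2^{b\sqrt n}T$, with $n\to\infty$.*

1. *If $a^2/2+ab>1$, every class with a $(d,1)$-separator, where $d\le2^{o(\sqrt n)}$, has a learner with oracle cost at most $Q$ and regret $o(T)$ on every instance.*
2. *If $a^2/2+ab<1$, every learner for $\Pi_{n,1}$ with expected oracle cost at most $Q$ has regret at least $(1/2-o(1))T$ on some instance in which one policy has zero loss.*

**Corollary 7.** *Let $n\le d\le2^{o(\sqrt n)}$. The largest cost of learning among classes of $2^n$ policies with a $(d,1)$-separator is $2^{(\sqrt2+o(1))\sqrt n}$.*

For the first claim, order the policies from left to right in the separator. An interval in this order is a union of at most $2d$ subtrees, so its least loss can be computed at cost $O(d^2)$. Now build a new, balanced $B$-ary tree whose nodes of height $j$ are consecutive intervals of $B^j$ policies.

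Give each non-root node $u$ an independent standard Gumbel variable $G_u$, drawn once, when it is first needed. Given increasing scales $\sigma_j$, define the *score* of a node $v$ as
$$S_t(v)=-L_t(v)+\sum_{u}\sigma_{\mathrm{height}(u)}G_u ,$$
where $u$ ranges over $v$ and its non-root ancestors.

> **Algorithm 2 (Perturbed leader by lazy beam search).** The top beam contains only the root. At each step $t$:
> 1. For each lower height $j$, from the top down, check whether the period $p_j$ divides $t$. If so, replace beam $j$ by the $w_j$ highest-scoring children of the nodes in beam $j+1$.
> 2. Play the highest-scoring leaf in beam $0$.

The parameters and proofs are in Appendix D. The threshold arises as follows. A beam of width $w$ follows the leader as long as the noise scale doubles every $\log_2w$ bits of the index. A level with scale $2^i$ needs refreshing only every $2^i$ steps, so a budget of $q$ per step pays for width $q2^i$. Hence $k$ doublings cover about $k\log_2q+k^2/2$ bits, and they add about $2^k$ to the regret.

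## 6 Discussion

Up to quasi-polynomial factors, fake samples make online learning tractable exactly when they can identify a policy in few rounds. This converse concerns learners that assume nothing about how the policies act on new contexts or about the oracle's tie-breaking order. It does not limit algorithms that use further structure, such as transductive ones.

We do not know whether $\sqrt\Delta$ in Theorem 1 can be improved, or whether polynomial cost has an equally simple description. Algorithm 2 reuses its noise, so Theorem 6 is proved for oblivious adversaries. The threshold against adaptive adversaries remains open, as does the case of bandit feedback.

## A Omitted Proofs from Section 2

A standard Gumbel variable has $\Pr[G\le g]=\exp(-e^{-g})$. Its density is at most $e^{-g}$, and $\mathbb Ee^{\gamma G}=\Gamma(1-\gamma)$ for $\gamma<1$. We use the following standard fact throughout.

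**(G)** For reals $A_i$ and independent standard Gumbel variables $G_i$, the maximizer of $A_i+G_i$ has law proportional to $e^{A_i}$. The maximum equals $\ln\sum_ie^{A_i}+G'$, where $G'$ is standard Gumbel and independent of the maximizer.

*Proof of Lemma 2.* Given $\xi$, fact (G) shows that the policy played has the law of Hedge with rate $1/\sigma$ and prior $w\propto e^{\xi/\sigma}$. On every loss sequence, the regret of Hedge to $\pi$ is at most $T/(8\sigma)+\sigma\ln(1/w_\pi)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Moreover $\sigma\ln(1/w_\pi)\le\sigma\ln N+\max\xi-\min\xi$. Averaging over $\xi$ gives the bound.

With fresh noise, the law of the play given the past is this same average of Hedge distributions. The bound holds for each realized loss sequence, and so it covers adaptive adversaries. ∎

## B Omitted Proofs from Section 3

We need a counting form of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Röglin and Teng (2009) prove a related generalization.

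**Lemma 8.** *Let $\emptyset\ne A\subseteq\{0,1\}^s$ and $f:A\to\mathbb R$, and let $U$ be uniform on $[0,R]^s$. Let $F$ be the set of $b\in A$ for which $f(b)+\langle U,b\rangle$ is within $W$ of its maximum. Then $\mathbb E|F|\le(1+2W/R)^s$.*

*Proof.* By Pajor's (1985) lemma, $|F|$ is at most the number of sets $J\subseteq[s]$ shattered by $F$. Fix $J$ and condition on $U_i$ for $i\notin J$. For $z\in\{0,1\}^J$ put
$$g(z)=\max\Big\{f(b)+\sum_{i\notin J}U_ib_i:\ b\in A,\ b_J=z\Big\}.$$
If $F$ shatters $J$, then for each $i\in J$ both $g(0)$ and $g(e_i)+U_i$ lie within $W$ of the maximum. So each such $U_i$ lies in a fixed interval of length $2W$. This has probability at most $(2W/R)^{|J|}$. Summing over $J$ proves the lemma. ∎

*Proof of Theorem 3.* Imagine drawing the noise at all nodes. With probability at least $1-1/T$, every $|G_\pi|$ is at most $\Lambda$. In that case, the total noise on a path below height $j$ lies in a fixed interval of length
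$$2\sigma\Lambda+\sum_{i<j}sR_i=W_j .$$
A node of height $j$ that trails a sibling by more than $W_j$ then cannot contain the leader of Lemma 2. So the algorithm plays that leader. Since $\max\xi-\min\xi\le W_r-W_0$ and $\sigma\ln N\le W_0$, the regret is at most $T/(8\sigma)+W_r+1$. Optimizing $\sigma$ gives the stated bound.

The vector $U_u$ is independent of whether $u$ is visited. By Lemma 8, a visited node has at most $(1+1/(rs))^s\le e^{1/r}$ visited children in expectation. Hence each height has at most $e$ visited nodes in expectation.

To list the children to be visited, first find the best value with one call. Then search over prefixes of $b(c)$, using one restricted call per prefix, and extend a prefix only if its best value is within $W_j$ of the overall best. Listing $m$ children takes at most $1+2sm$ calls. Each call weights only the tests at $u$ and at its ancestors. ∎

## C Omitted Proofs from Section 4

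### C.1 Hiding a subtree

Fix integers $\beta\ge2$, $k\ge1$, $P_0,\dots,P_{k-1}\ge2$ and $T\le\beta^k$. A *tower* is an ordered tree of height $k$ in which each node of height $j+1$ has $P_j^{\beta-1}$ children. Each leaf holds two policies, tagged $0$ and $1$. In this subsection the tower is fixed and all its policies are distinct.

**The random instance.** Independently at each node of height $j+1$, rank the children uniformly at random. Give a child the *digit* $\beta-1-\lceil\log_{P_j}\mathrm{rank}\rceil$. Thus exactly $P_j^{\beta-1-i}$ children have digit at least $i$, for $0\le i\le\beta-1$.

For a leaf, let $\tau$ be the number whose base-$\beta$ digit in position $j$ is the digit of its ancestor at height $j$. Here a node counts as its own ancestor.

Draw uniform labels $y_t\in\{0,1\}$ and let $f_t(a)=\mathbf 1\{a\ne y_t\}$. On $x_t$, a tower policy plays $y_t$ if $t<\tau$ and plays its tag otherwise. All other policies play $0$. Ties go to tower policies from left to right, and then to the rest in a fixed order.

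Some leaf has $\tau=\beta^k-1$, and one of its policies has zero loss. So the regret equals the expected number of mistakes.

**Loads.** We may assume that every call is made within a step, after its context is revealed and before its action is chosen. The *load* of a call at height $j$ is one plus the number of nodes of height $j$ split by its tests. Define
$$I_j(t)=\{t'\le t:\lfloor t'/\beta^{j+1}\rfloor=\lfloor t/\beta^{j+1}\rfloor\},\qquad
\rho_t=\sum_{j<k}\frac1{P_j}\sum_{\text{calls in steps }I_j(t)}(\text{load at height }j).$$

**Lemma 9.** *For every learner, step $t$ and $\theta>0$, the probability of a mistake at step $t$ is at least $1/2-\theta-\Pr[\rho_t>\theta]$.*

*Proof.* Let $t_j$ be the digits of $t$. Call the root *live*. A child at height $j$ of a live node is *live* if its digit is at least $t_j$, and is also *secret* if its digit exceeds $t_j$. The *reference instance* lowers the digit of every secret node to $t_j$. Write $\tau'$ for the resulting leaf values.

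Live leaves have $\tau'=t$, and all other leaves have $\tau'<t$. Every live node has a live leaf below it. The learner's action at step $t$ of the reference run is therefore independent of $y_t$, and is wrong with probability $1/2$.

Consider a call at a step $t'\le t$. Say that a secret node of height $j$ is *active* if $t'\in I_j(t)$. We claim that the call has the same answer in both instances, provided that it splits no active node and its reference answer $\pi'$ lies under no active node.

First take a leaf under no active node. If it has no secret ancestor, then $\tau=\tau'$. Otherwise its highest secret ancestor has a height $j$ with $t'\notin I_j(t)$, and
$$\tau\ge\tau'\ge\beta^{j+1}\lfloor t/\beta^{j+1}\rfloor>t'.$$
In both cases its policies have the same actions on $x_0,\dots,x_{t'}$ in the two instances. The same holds for policies outside the tower.

Next take a leaf under an active node, and let $v$ be its highest secret ancestor. Since $I_j(t)$ grows with $j$, the node $v$ is active, so the tests of the call are constant on $v$. In the true instance, all leaves under $v$ have $\tau>t$, so their policies play $y_0,\dots,y_{t'}$. In the reference instance, the policy $\pi''$ tagged $y_t$ at a live leaf under $v$ plays these same actions. Hence the true objective of every policy under $v$ equals the reference objective of $\pi''$.

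The reference oracle prefers $\pi'$ to $\pi''$, and the policies under $v$ are consecutive in the tie-breaking order. So the true oracle prefers $\pi'$ to all of them. This proves the claim.

Now condition on the reference digits, the labels and the learner's coins. These determine the live nodes and the reference run. The ranks of the live children of a live node remain exchangeable, so each live node of height $j$ is secret with probability at most $1/P_j$.

Stop the reference run at the first call that would raise the partial sum of $\rho_t$ above $\theta$. By a union bound, the earlier calls all satisfy the hypothesis of the claim, except with probability $\theta$. When they do, the two runs agree up to the stop. If the stop occurs, the true run makes that same call, and so has $\rho_t>\theta$. Thus the two actions at step $t$ differ with probability at most $\theta+\Pr[\rho_t>\theta]$. ∎

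*Proof of Theorem 5.* We may assume $p\le s$, since otherwise the bound is trivial. Suppose $T+Q<(s/p)^{r-1}$. Take $k=r-1$, $\beta=1+\lfloor s/p\rfloor$ and $P_j=2^p$, so that $T\le\beta^k$.

Since $P_j^{\beta-1}\le2^s$, we can build a tower whose nodes correspond to distinct prefixes, with two completions at each leaf. By Example 1, each load of a call is at most its cost. So $\mathbb E\rho_t\le kQ/2^p\le1/100$. Lemma 9 with $\theta=1/10$ and Markov's inequality give expected regret at least $0.3T$. ∎

### C.2 Finding a tower in an arbitrary class

Fix $s$ and put $\varepsilon=2\ln N/s$. For nonempty $V\subseteq\Pi$, let $D(V)$ be the least number of rounds of $s$ tests from $X^+$ needed to identify a member of $V$.

A *$0$-source in $V$* is an ordered pair of distinct policies of $V$. For $j\ge1$, a *$j$-source in $V$* is a finitely supported distribution over $(j-1)$-sources in $V$ that satisfies condition $(*)$ below. Every source also names an *anchor* policy in $V$. To *draw* from a source is to sample downward until a pair is reached.

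$(*)$ Fix any $x\in X^+$. Sample $u$ from the source, and draw a pair from $u$. With probability at least $1-2\varepsilon$, both policies agree on $x$ with the anchor of $u$.

**Lemma 10.** *If $D(V)>j$, there is a $j$-source in $V$.*

*Proof.* For $j=0$ we only need $|V|\ge2$. For $j\ge1$, use induction to fix a $(j-1)$-source $u_U$ in each $U\subseteq V$ with $D(U)>j-1$. Let $g(U,x)$ be the probability that a draw from $u_U$ contains a policy that disagrees on $x$ with the anchor of $u_U$.

Let $\nu$ be any distribution on tests. Two policies that differ on a set of $\nu$-measure more than $\varepsilon$ agree on $s$ independent samples from $\nu$ with probability at most $e^{-\varepsilon s}=N^{-2}$. So some batch of $s$ tests separates all such pairs.

This batch partitions $V$ into cells. Because $D(V)>j$, some cell $U$ has $D(U)>j-1$. Any two members of $U$ differ with $\nu$-probability at most $\varepsilon$, so $\mathbb E_{x\sim\nu}\,g(U,x)\le2\varepsilon$.

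There are finitely many distinct tests, since $\Pi$ is finite. By the minimax theorem, some distribution over the sets $U$ satisfies $\mathbb E_U\,g(U,x)\le2\varepsilon$ for every $x$. The corresponding distribution over the $u_U$, with any anchor in $V$, is a $j$-source. ∎

### C.3 Proof of Theorem 4

We have $T>\log_2N$. Otherwise the policies could realize all $2^T$ action sequences, and random labels would force regret $T/2$. Set
$$k=\lceil\log_2T\rceil,\quad H=\lceil20(T+Q)\rceil,\quad P=20kH^2,\quad s=\lceil320HP^{2k}\ln N\rceil .$$
Modify the learner so that it stops calling the oracle, and plays $0$, once its cost would exceed $H$. By Markov's inequality, its regret is at most $0.3T$ on every instance.

Suppose $D(\Pi)>k$. Put a $k$-source at the root, and let each node sample $P$ children independently from its source. This gives a random tower with $\beta=2$ and $P_j=P$. Build the instance of Section C.1 on it, using the leftmost occurrence of any repeated policy.

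Condition on the tower outside the subtree of a non-root node $v$. By $(*)$ and a union bound, every fixed test $x\in X^+$ satisfies
$$\Pr[x\text{ splits }v]\le2\varepsilon\cdot(\text{number of leaves under }v).\tag{1}$$
The identity test of $\pi$ splits $v$ whenever $\pi$ lies under $v$. So (1) also bounds the probability that a fixed policy lies under $v$. Applying this to the leaves, some policy is repeated with probability at most $4\varepsilon P^{2k}$.

Let $\mathcal R_v$ be the run, with the same coins, digits and labels, on the instance built from the tower with the subtree of $v$ removed. This run does not depend on that subtree, and it has at most $H$ tests and answers in total. There are at most $2P^k$ non-root nodes. So by (1), except with probability $4\varepsilon HP^{2k}$, no run $\mathcal R_v$ splits $v$ or returns a policy under $v$.

Together the two bad events have probability at most $8\varepsilon HP^{2k}\le1/20$. Outside them, the policies not under $v$ have the same actions and relative order in the true run and in $\mathcal R_v$. The two runs therefore make the same calls, up to and including the first call whose true answer lies under $v$.

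It follows that the true run splits a non-root node only after the oracle has returned a policy under it. Every load is then at most $H$, and $\rho_t\le kH^2/P=1/20$ for all $t$.

Apply Lemma 9 with $\theta=1/20$ to each tower without repetitions, and average. Some such tower has expected regret at least $(1/2-1/20-1/20)T=0.4T$. This is a contradiction, so $D(\Pi)\le k$.

It remains to remove the identity tests. Run the $k$-round procedure, answering $0$ to every identity test and stopping if the answers become inconsistent. Either the unknown policy is one of the at most $ks$ policies named in these tests, or all the answers were correct and the procedure finds it. So it lies in a known list of at most $ks+1$ policies. Such a list is separated by $ks$ tests from $X$, chosen one at a time to split a remaining cell, and we query these in one last round. Since $\ln N<T$, we have $ks=(T+Q)^{O(\log T)}$. ∎

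## D Omitted Proofs from Section 5

### D.1 Two facts about layered Gumbel noise

Consider a tree of height $m$ with at most $B$ children per node. Fix the losses and write $S$ for the score. Suppose that $\sigma_l/\sigma_{l+1}\le1-1/\kappa$ for all $l<m$.

We use Harris's (1960) inequality: if $f\ge0$ is increasing and $g\ge0$ is decreasing in independent variables, then $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$. We also use the following bound. For weights $\omega_a>0$, standard Gumbel variables $G'_a$ and $0<\gamma<1$, convexity of $1/z$ gives
$$\mathbb E\frac1{\sum_a\omega_ae^{\gamma G'_a}}\le\frac{\Gamma(1+\gamma)}{\sum_a\omega_a}\le\frac1{\sum_a\omega_a}.\tag{2}$$

**Lemma 11 (Few nodes are near the top).** *Let $i\ge1$ and $0\le W\le\ln B\sum_{l=j}^{j+i-1}\sigma_l$. The expected number of nodes of height $j$ whose score is within $W$ of the best at that height is at most $(\kappa B)^i$.*

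*Proof.* Let $e=j+i$. If $e\ge m$, there are at most $B^i$ nodes of height $j$ and we are done. Otherwise, condition on the noise above height $e$ and put $\gamma_l=\sigma_l/\sigma_e$.

For $v$ of height $j$ with ancestors $v_l$, write $\exp(S(v)/\sigma_e)=y_v\exp(G_{v_e})$, where
$$y_v=z_v\prod_{l=j}^{e-1}\exp(\gamma_lG_{v_l})$$
and the $z_v$ are constants. After shifting all scores, we may assume $\sum_vz_v=1$.

Put $Y_v=z_v$ at height $j$. For a node $a$ of height $l+1$ with $j\le l<e$, put $Y_a=\max_cY_c\exp(\gamma_lG_c)$, the maximum over its children. Let $F_l$ be the sum of the $Y$'s at height $l$. At height $e$, the value $Y_a$ is the largest $y_v$ under $a$.

Let $K=\exp(W/\sigma_e)$ and condition on all the $y_v$. A node $v$ under $a$ can be near the top only if $Ky_v\ge Y_a$. In that case, by (G), it is near the top with probability
$$\frac{Ky_v}{Ky_v+\sum_{a'\ne a}Y_{a'}}\le\frac{Ky_v}{F_e}.$$
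By Harris's inequality, the expected count is at most $K\,\mathbb E[\sum_vy_v]\,\mathbb E[1/F_e]$. The first expectation is $\prod_l\Gamma(1-\gamma_l)\le\prod_l(1-\gamma_l)^{-1}\le\kappa^i$.

For the second, condition on the noise below height $l$. By (G), a node $a$ of height $l+1$ has $Y_a=\omega_a\exp(\gamma_lG'_a)$, where by Hölder's inequality
$$\omega_a=\Big(\sum_cY_c^{1/\gamma_l}\Big)^{\gamma_l}\ge B^{\gamma_l-1}\sum_cY_c .$$
So (2) gives $\mathbb E[1/F_{l+1}]\le B^{1-\gamma_l}\,\mathbb E[1/F_l]$. Since $F_j=1$, we get $\mathbb E[1/F_e]\le B^{i-\sum_l\gamma_l}$. The hypothesis on $W$ says that $K\le B^{\sum_l\gamma_l}$, and the lemma follows. ∎

**Lemma 12 (The leader stays near the top).** *Let $0<\delta<1$, $x=\kappa\ln(\kappa/\delta)$ and $j<m$. With probability at least $1-3m\delta$, the ancestor at height $j$ of the best leaf has score within $(\ln B+3x)\sum_{l<j}\sigma_l$ of the best at that height.*

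*Proof.* Let $\pi^*$ be the best leaf, let $v^\circ$ be the best node of height $j$, and let $\pi^\circ$ be the first leaf of least loss under $v^\circ$. Write $\pi_l$ for the ancestor of $\pi$ at height $l$. From $S(\pi^*)\ge S(\pi^\circ)$ we get
$$S(v^\circ)-S(\pi^*_j)\le\sum_{l<j}\sigma_l\big(G_{\pi^*_l}-G_{\pi^\circ_l}\big).$$
Fix $l<j$. The leaf $\pi^\circ$ does not depend on the noise below height $j$, so $\Pr[G_{\pi_l^\circ}<-x]\le e^{-x}\le\delta$. It now suffices to show that $\Pr[G_{\pi^*_l}>\ln B+2x]\le2\delta$.

Condition on all noise outside heights $l$ and $l+1$, and apply (G) to the children of each node $a$ of height $l+1$. The child $c(a)$ containing the best leaf under $a$ has some law $q_a$, and
$$G_{c(a)}=\ln\frac1{q_a(c(a))}+G'_a ,$$
with $G'_a$ independent of $c(a)$. The node $a^*=\pi^*_{l+1}$ is a function of the variables $G'_a$ and $G_a$, so it is independent of all the $c(a)$. As $a^*$ has at most $B$ children, the logarithm at $a^*$ exceeds $\ln B+x$ with probability at most $e^{-x}\le\delta$.

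Given the $G'_a$, the law of $a^*$ is proportional to $\omega_ae^{\gamma G'_a}$. Here $\gamma=\sigma_l/\sigma_{l+1}$, and the $\omega_a$ are constants summing to $1$. By Harris's inequality and (2),
$$\Pr[G'_{a^*}>x]=\mathbb E\frac{\sum_a\omega_ae^{\gamma G'_a}\mathbf 1\{G'_a>x\}}{\sum_a\omega_ae^{\gamma G'_a}}\le\int_x^\infty e^{(\gamma-1)g}\,dg\le\kappa e^{-x/\kappa}=\delta .\qquad∎$$

### D.2 Proof of Theorem 6: the algorithm

**Parameters.** The hypothesis is equivalent to $a>\sqrt{b^2+2}-b$. Choose $b'\in(0,b)$ with $a>\sqrt{b'^2+2}-b'$. Then choose $\eta\in(0,1)$ with $b'+2\eta\sqrt{b'^2+2}<b$. Set
$$\mu=\lceil n^{2/5}\rceil,\quad B=2^\mu,\quad m=\lceil n/\mu\rceil,\quad\delta=2^{-n^{1/4}},\quad h_j=\sqrt{b'^2n+2\mu j},$$
$$\sigma_j=2^{h_j-h_0}/\delta,\qquad p_j=2^{\lfloor h_j-h_0\rfloor},\qquad w_j=\lceil2^{(1+2\eta)h_j}\rceil .$$
We have $h_m=(\sqrt{b'^2+2}+o(1))\sqrt n$ and
$$h_l-h_j=\frac{2\mu(l-j)}{h_l+h_j}.\tag{3}$$
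So we may take $\kappa=(1-2^{-\mu/h_m})^{-1}=O(n^{1/10})$. The quantity $x$ of Lemma 12 is then $O(n^{7/20})=o(\ln B)$. All estimates below are uniform in $j<m$.

**The beams contain the leader.** By (3), $\sigma_l\le\sigma_j2^{-\mu(j-l)/h_j}$ for $l<j$. Hence $\sum_{l<j}\sigma_l\le\sigma_jh_j/\ln B$. Since $p_j\le\sigma_j$,
$$W:=(\ln B+3x)\sum_{l<j}\sigma_l+p_j\le(1+o(1))\,\sigma_jh_j .$$

Let $i=\lceil(1+\eta)h_j/\mu\rceil$. For $j\le l\le j+i$, equation (3) gives first $h_l\le h_j+3$ and then $h_l-h_j\ge\mu(l-j)/(h_j+3)$. Therefore
$$\ln B\sum_{l=j}^{j+i-1}\sigma_l\ \ge\ \sigma_j\ln B\cdot\frac{2^{i\mu/(h_j+3)}-1}{2^{\mu/(h_j+3)}-1}\ \ge\ (2^{1+\eta}-1-o(1))\,\sigma_jh_j ,$$
which exceeds $W$ for large $n$. Also $(\kappa B)^i=2^{(1+\eta)h_j+o(\sqrt n)}\le\delta w_j$.

Fix a step $t$, and let $t'=p_j\lfloor t/p_j\rfloor$ be the last refresh of beam $j$. Between $t'$ and $t$, each score decreases by an amount in $[0,p_j]$. So by Lemma 12, the ancestor at height $j$ of the leader at step $t$ is within $W$ of the top under $S_{t'}$, except with probability $3m\delta$. By Lemma 11 and Markov's inequality, at most $w_j$ nodes are within $W$ of the top under $S_{t'}$, except with probability $\delta$.

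Since $p_j$ divides $p_{j+1}$, beam $j+1$ is the same at steps $t'$ and $t$. By induction from the root, every beam contains an ancestor of the leader, except with probability $4m^2\delta$. In that case the algorithm plays the leader, because $p_0=1$.

**Regret.** Apply Lemma 2 with $\sigma=\sigma_0$ and with $\xi$ the noise above the leaves. The Gumbel variables at one height have expected range $O(n)$. Hence
$$\mathrm{Regret}\le(4m^2+1)\delta T+O(mn\sigma_m).$$
This is $o(T)$, because $\sigma_m=2^{(\sqrt{b'^2+2}-b'+o(1))\sqrt n}$.

**Cost.** For large $n$ we have $p_j\le T$, so beam $j$ is refreshed at most $2T/p_j$ times. Each refresh costs $O(d^2Bw_{j+1})$. Since $w_{j+1}/p_j\le2^{h_0+2\eta h_m+O(1)}$, the total cost is at most
$$T\cdot2^{(b'+2\eta\sqrt{b'^2+2}+o(1))\sqrt n}\le Q .\qquad∎$$

### D.3 Proof of Theorem 6: the lower bound, and Corollary 7

Consider any $T,Q\le2^{O(\sqrt n)}$. Put $\beta=2$, $k=\max\{1,\lceil\log_2T\rceil\}$ and $q=\max\{1,Q/T\}$. Let $P_j$ be the least power of two that is at least $n^2q2^{j+1}$. A tower of prefixes with these parameters fits in $\Pi_{n,1}$ provided that
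$$1+\sum_{j<k}\log_2P_j=\frac{k^2}2+k\log_2q+O(k\log n)\le n .\tag{4}$$

By Example 1, each load of a call is at most its cost. Each step belongs to $I_j(t)$ for at most $2^{j+1}$ values of $t$. Hence
$$\sum_{t<T}\mathbb E\rho_t\le Q\sum_{j<k}\frac{2^{j+1}}{P_j}\le\frac{Tk}{n^2}\le\frac Tn .$$
Lemma 9 with $\theta=n^{-1/2}$ and Markov's inequality give expected regret at least $(1/2-2/\sqrt n)T$. When $a^2/2+ab<1$, condition (4) holds for large $n$. This proves the second claim of Theorem 6.

For Corollary 7, suppose $T+Q\le2^{c\sqrt n}$ with $c<\sqrt2$. Then $k+\log_2q\le c\sqrt n+1$, so
$$\frac{k^2}2+k\log_2q\le\frac{(k+\log_2q)^2}2\le\Big(\frac{c^2}2+o(1)\Big)n ,$$
and (4) holds again. Thus $\Pi_{n,1}$ has $C\ge2^{(\sqrt2-o(1))\sqrt n}$. The matching upper bound is the first claim of Theorem 6, with $a=\sqrt2$ and $b$ arbitrarily small. ∎
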